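\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\va{{\bm a}}\def\vb{{\bm b}}\def\vg{{\bm g}}\def\vh{{\bm h}}
\def\vr{{\bm r}}\def\vv{{\bm v}}\def\vx{{\bm x}}\def\vz{{\bm z}}
\def\mA{{\bm A}}\def\mB{{\bm B}}\def\mE{{\bm E}}\def\mI{{\bm I}}
\def\mW{{\bm W}}

\begin{document}

\title{Reconstructing Point Sets from Distance Distributions:
A Short Proof of Local Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the recovery of points on a line (the turnpike) or on a loop
(the beltway) from unassigned pairwise distances. Huang and Dokmani\'c
fit the distance distribution by projected gradient descent, and proved
that without noise the iterates converge linearly inside an explicit
ball around the solution. We give a shorter proof for the same ball.
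We write the inner product of the gradient and the error as a signed
sum of three squared norms, and control the only negative term by the
triangle inequality. This yields one inequality, valid on the entire
feasible set, from which the convergence radius can be read off.
Compared with the original proof, ours needs no estimate involving the
objective value and no auxiliary convex program. It treats the line and
the loop together, and shows that every radius below $1/2$ is admissible
for every point configuration.
\end{abstract}

\section{Introduction}

In this paper we study a local convergence guarantee for the
one-dimensional unassigned distance geometry problem. The data are the
pairwise distances of $N$ unknown points, with no record of which pair
produced which distance. Locating the points is called the turnpike
problem on a line and the beltway problem on a loop. Both occur in
genetics and crystallography \cite{LSS}.

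Huang and Dokmani\'c \cite{HD} encode the points by a binary vector
$\vx$ on a grid, so that the number of occurrences of each distance is
a quadratic form in $\vx$. They minimize the squared mismatch of these
numbers over a convex relaxation of the binary vectors. Their main
theorem \cite[Theorem 1]{HD} states that this nonconvex objective
satisfies a regularity condition near $\vx$, and that projected gradient
descent converges linearly there. We derive the theorem from the scalar
identity
\begin{equation}
\label{eq:identity}
2(2a+b)(a+b)=a^2-b^2+3(a+b)^2 .
\end{equation}

\subsection{Related Work}

The closest work is \cite{HD}, whose appendix and supplement contain the
only earlier proof of the theorem known to us. That proof uses the
objective value as an intermediary: each of the three terms in the
regularity condition is compared with it separately. We retain two facts
from \cite{HD} and prove both afresh. The first is a bound on the
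autocorrelation of the error, which we obtain by the usual argument for
Young's convolution inequality. The second is that feasible errors have
a fixed sign pattern and are detected by the zero-distance measurement.
We turn this qualitative observation into an equality.

The regularity condition, and the computation that converts it into a
contraction, are due to Cand\`es et al.\ \cite[Lemma 7.10]{CLS}. A
projected version appears in \cite{Sol}. Completing a square in the
linear and quadratic parts of the residual is also an idea from phase
retrieval \cite[Section 7]{CLS}, where it is combined with concentration
inequalities. Our contribution is to choose the square so that it can be
discarded with no loss in the radius of \cite{HD}.

Later algorithms come with guarantees of other kinds. Cluster points of
an iterative hard thresholding method are shown to be stationary in
\cite{IHT}. Elder et al.\ develop optimization methods for uncertain
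distances \cite{EHFK}, and an integer program with a deterministic
recovery guarantee \cite{EMK}.

\subsection{Uniqueness}

Distances determine a generic configuration up to congruence \cite{BK}.
On a grid, Wong et al.\ \cite{WLMZ} study the ambiguities of binary
signals and the exactness of the box relaxation, while Zhang and Zhang
\cite{ZZ} use the quadratic structure of the autocorrelation to link
local and global stability. Our argument makes no uniqueness assumption.
If several binary vectors fit the data, it applies around each of them.

\subsection{Our Approach and Paper Outline}

Each residual splits into a part that is linear in the error and a part
that is quadratic. The work in \cite{HD} centers on the cross term
between the two, which is handled by two applications of the
Cauchy--Schwarz inequality and a factorization with a free parameter.
In \eqref{eq:identity} the whole cross term lies inside a square with a
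positive sign, so we never have to estimate it.

Sections \ref{sec:turnpike} and \ref{sec:beltway} set up the two
problems. Section \ref{sec:cvg} states the results and compares the
proofs, and Section \ref{sec:con} concludes. Appendix \ref{app:main}
contains the complete proof of the theorem. Appendix \ref{app:const},
which that proof does not use, supplies explicit step sizes.

\section{The Turnpike Problem}
\label{sec:turnpike}

\subsection{Distance Distribution Matching}

Consider a grid of $M$ cells, of which $N$ are occupied, with
$1\le N<M$. Let $\vx\in\{0,1\}^M$ be the indicator of the occupied
cells. For each distance $y\in\{0,\dots,M-1\}$, define the shift matrix
$\mA_y$ by
\begin{equation}
\label{eq:shift}
(\mA_y\vv)_i=v_{i+y},\qquad 1\le i\le M,
\end{equation}
with the convention $v_j=0$ for $j>M$. Sums over $y$ always run from $0$
to $M-1$. There are $K=\binom N2+N$ distances, counting the $N$ zeros,
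and a fraction $\vx^T\mA_y\vx/K$ of them equal $y$.

Put $\mB_y=\mA_y+\mA_y^T$. With noiseless data, the method of \cite{HD}
minimizes
\begin{equation}
\label{eq:f}
f(\vz)=\frac{1}{4MK^2}\sum_y
\big(\vz^T\mB_y\vz-\vx^T\mB_y\vx\big)^2
\end{equation}
over the compact convex set
\[
\mathcal S=\Big\{\vz\in[0,1]^M\ \Big|\ \textstyle\sum_i z_i=N\Big\}.
\]

\subsection{Projected Gradient Descent}

Let $\mathscr P_{\mathcal S}$ be the Euclidean projection onto
$\mathcal S$. The iteration with step size $\eta>0$ is
\begin{equation}
\label{eq:pgd}
\vz_{t+1}=\mathscr P_{\mathcal S}\big(\vz_t-\eta\nabla f(\vz_t)\big),
\end{equation}
where
\begin{equation}
\label{eq:grad}
\nabla f(\vz)=\frac{1}{MK^2}\sum_y
\big(\vz^T\mB_y\vz-\vx^T\mB_y\vx\big)\mB_y\vz .
\end{equation}

\section{The Beltway Problem}
\label{sec:beltway}

On a loop, every ordered pair of points contributes a clockwise
distance. We therefore take $K=N^2$ and read the index in
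\eqref{eq:shift} modulo $M$. All other definitions are unchanged.
(In \cite{HD} the beltway versions of $\mA_y$ and $K$ are written
$\bm R_y$ and $Z$.)

The proof of the theorem uses only two properties of the shifts, and
both hold on the line and on the loop. First, $\mB_0=2\mI$. Second, for
each fixed $i$,
\begin{equation}
\label{eq:norepeat}
\big\|(v_{i+y})_{y=0}^{M-1}\big\|_2\le\|\vv\|_2 ,
\end{equation}
because no coordinate of $\vv$ is listed twice on the left.

\section{Analysis on Convergence}
\label{sec:cvg}

\subsection{Convergence Neighbourhood}

Throughout, $\vh=\vz-\vx$ denotes the error. As in \cite{HD}, let
\begin{equation}
\label{eq:mu}
\mE=\sum_y\mB_y\vx\vx^T\mB_y^T,\qquad
\mu_\mE=\inf_{\vz\in\mathcal S\setminus\{\vx\}}
\frac{\vh^T\mE\vh}{\|\vh\|_1^2}.
\end{equation}
The infimum is written as a minimum in \cite{HD}; we do not need to know
that it is attained. Set
$\mathcal E(\tau)=\{\vz\in\mathcal S\mid\|\vh\|_2<\tau\}$. The
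regularity condition $RC(\alpha,\beta,\tau)$ requires that
\begin{equation}
\label{eq:rc}
\langle\nabla f(\vz),\vh\rangle\ge
\frac1\alpha\|\vh\|_2^2+\frac1\beta\|\nabla f(\vz)\|_2^2
\end{equation}
for all $\vz\in\mathcal E(\tau)$. The next statement comprises
\cite[Theorem 1]{HD} and its beltway counterpart from the supplement of
that paper.

\begin{theorem}[Huang and Dokmani\'c]
\label{thm:main}
In the noiseless turnpike or beltway problem, $\mu_\mE>0$. Fix any
$\theta\in(\frac12,1)$ and let
\begin{equation}
\label{eq:tau}
\tau=\Big(2-\frac1\theta\Big)\sqrt{\frac{\mu_\mE}{4}} .
\end{equation}
\begin{enumerate}
\item $RC(\alpha,\beta,\tau)$ holds for some $\alpha,\beta>0$.
\item For these constants, any $\eta\in(0,2/\beta]$ and any
$\vz_t\in\mathcal E(\tau)\setminus\{\vx\}$, the iterates \eqref{eq:pgd}
satisfy
\begin{equation}
\label{eq:rate}
\|\vz_{t+k}-\vx\|_2^2<
\Big(1-\frac{2\eta}{\alpha}\Big)^k\|\vz_t-\vx\|_2^2
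\end{equation}
for all $k\ge1$.
\end{enumerate}
\end{theorem}

The conditions $\vz_t\ne\vx$ and $k\ge1$ are implicit in \cite{HD}: if
either fails, the two sides of \eqref{eq:rate} are equal. We deduce the
theorem in Appendix \ref{app:thm} from the following lemma (proved in
Appendix \ref{app:lemma}), which involves neither $\theta$ nor a
neighbourhood.

\begin{lemma}
\label{lem:key}
We have $\mu_\mE\ge1$, and every $\vz\in\mathcal S$ satisfies
\begin{equation}
\label{eq:key}
2MK^2\langle\nabla f(\vz),\vh\rangle\ge
\big(\mu_\mE-4\|\vh\|_2^2\big)\|\vh\|_1^2 .
\end{equation}
\end{lemma}

The right-hand side changes sign at $\|\vh\|_2=\sqrt{\mu_\mE/4}$. This
explains the radius \eqref{eq:tau}, in which $\theta$ merely selects a
smaller ball. Since $\mu_\mE\ge1$, every radius below $1/2$ is covered,
whatever $\vx$, $N$ and $M$ may be. For comparison, the value computed
numerically in \cite{HD} for $N=100$ is $\tau\approx0.5$.

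Table \ref{tab:compare} shows what becomes of each part of the original
proof. Its last row is only the use of a textbook fact. The change of
argument lies in the other rows.

\begin{table}[t]
\caption{The two proofs of Theorem \ref{thm:main}.}
\label{tab:compare}
\centering
\begin{tabular}{@{}p{0.22\columnwidth}p{0.38\columnwidth}
p{0.29\columnwidth}@{}}
\toprule
Task & Proof in \cite{HD} & This paper\\
\midrule
Lower bound on $\langle\nabla f,\vh\rangle$ &
Cauchy--Schwarz twice, then a factorization depending on $\theta$ &
Drop a square in \eqref{eq:identity}\\
\addlinespace
Lower bound on $f$ & Needed to return from $f$ to $\|\vh\|_2^2$ &
Not needed\\
\addlinespace
Quartic term & Chain of operator-norm and entrywise estimates &
Triangle inequality\\
\addlinespace
$\mu_\mE>0$ & Normalized errors shown to form a polytope; argument by
contradiction & The equality \eqref{eq:zero}\\
\addlinespace
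Upper bound on $\|\nabla f\|_2$ & Comparison with $f$ via Schur's bound &
$\nabla f$ is polynomial\\
\addlinespace
Projection & Geometric case analysis & Nonexpansiveness\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Explicit Step Sizes}

Theorem \ref{thm:main} asserts only that $\alpha$ and $\beta$ exist, but
the proof in \cite{HD} also exhibits admissible values. The following
complement (proved in Appendix \ref{app:const}) recovers all of those
values and enlarges their range.

\begin{proposition}
\label{prop:const}
Both parts of Theorem \ref{thm:main} hold for all $\alpha,\beta>0$ with
\begin{equation}
\label{eq:const}
\frac{\theta^2MK^2}{\alpha\mu_\mE}+\frac NM\cdot\frac{4N}{\beta K^2}
\le1-\theta .
\end{equation}
\end{proposition}

The condition in \cite{HD} is \eqref{eq:const} without the factor $N/M$,
so the guaranteed step size grows by a factor of $M/N$. If we make both
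terms equal to $(1-\theta)/2$ and take $\eta=2/\beta$, then
\[
1-\frac{2\eta}{\alpha}
=1-\frac{(1-\theta)^2\mu_\mE}{4\theta^2N^2}
\le1-\frac{(1-\theta)^2}{4\theta^2N^2}.
\]
The last bound does not depend on the grid size $M$.

\section{Conclusion}
\label{sec:con}

We reduced the local convergence of distance distribution matching to a
scalar identity and a triangle inequality, keeping the full radius on
both the line and the loop. Like the original theorem, the result
concerns exact data and iterates that are already near a solution. It
does not address noise, or whether the spectral initializer of \cite{HD}
leads into the convergence neighbourhood.

\appendices

\section{Proofs for Convergence Analysis}
\label{app:main}

We use two standard facts. A polynomial map is Lipschitz on any compact
convex set. The Euclidean projection onto a nonempty closed convex set
is $1$-Lipschitz.

\subsection{Proof of Lemma \ref{lem:key}}
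\label{app:lemma}

\begin{proof}
Let $\vz\in\mathcal S$, and define $\va,\vb\in\mathbb R^M$ by
\[
a_y=\vh^T\mB_y\vx,\qquad
b_y=\vh^T\mB_y\vh=2\sum_i h_ih_{i+y}.
\]
Since $\mB_y$ is symmetric, $\vz^T\mB_y\vz-\vx^T\mB_y\vx=2a_y+b_y$ and
$\vh^T\mB_y\vz=a_y+b_y$. Hence \eqref{eq:grad} and \eqref{eq:identity}
give
\[
2MK^2\langle\nabla f(\vz),\vh\rangle
=\|\va\|_2^2-\|\vb\|_2^2+3\|\va+\vb\|_2^2 .
\]
By definition, $\|\va\|_2^2=\vh^T\mE\vh\ge\mu_\mE\|\vh\|_1^2$. By the
triangle inequality and \eqref{eq:norepeat},
\begin{equation}
\label{eq:young}
\|\vb\|_2\le2\sum_i|h_i|\,\big\|(h_{i+y})_y\big\|_2
\le2\|\vh\|_1\|\vh\|_2 .
\end{equation}
Dropping $3\|\va+\vb\|_2^2$ proves \eqref{eq:key}.

Next, $h_i\ge0$ where $x_i=0$, and $h_i\le0$ where $x_i=1$. As
$\sum_ih_i=0$ and $\mB_0=2\mI$,
\begin{equation}
\label{eq:zero}
\|\vh\|_1=\sum_i(1-2x_i)h_i=-2\vh^T\vx=-a_0 .
\end{equation}
Thus $\vh^T\mE\vh\ge a_0^2=\|\vh\|_1^2$, which gives $\mu_\mE\ge1$.
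\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:thm}

\begin{proof}
\emph{\bfseries Step 1)} Since $\mu_\mE\ge1$ and $0<2-1/\theta<1$, the
number $\gamma=(\mu_\mE-4\tau^2)/(2MK^2)$ is positive. The polynomial
map $\nabla f$ vanishes at $\vx$, so there is an $L>0$ with
$\|\nabla f(\vz)\|_2\le L\|\vh\|_2$ on $\mathcal S$. For
$\vz\in\mathcal E(\tau)\setminus\{\vx\}$, inequality \eqref{eq:key} and
$\|\vh\|_1\ge\|\vh\|_2$ yield
\[
\langle\nabla f(\vz),\vh\rangle>\gamma\|\vh\|_2^2
\ge\frac\gamma2\|\vh\|_2^2+\frac{\gamma}{2L^2}\|\nabla f(\vz)\|_2^2 .
\]
This is \eqref{eq:rc}, with strict inequality, for $\alpha=2/\gamma$ and
$\beta=2L^2/\gamma$. At $\vz=\vx$ both sides of \eqref{eq:rc} are zero.

\emph{\bfseries Step 2)} Let
$\vz_t\in\mathcal E(\tau)\setminus\{\vx\}$, and write $\vh=\vz_t-\vx$,
$\vg=\nabla f(\vz_t)$ and $\rho=1-2\eta/\alpha$. The projection is
$1$-Lipschitz and fixes $\vx$. The strict form of \eqref{eq:rc} and
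$\eta\le2/\beta$ therefore give
\begin{align*}
\|\vz_{t+1}-\vx\|_2^2
&\le\|\vh\|_2^2-2\eta\langle\vg,\vh\rangle+\eta^2\|\vg\|_2^2\\
&<\rho\|\vh\|_2^2+\eta\big(\eta-\tfrac2\beta\big)\|\vg\|_2^2
\le\rho\|\vh\|_2^2 .
\end{align*}
In particular $0<\rho<1$ and $\vz_{t+1}\in\mathcal E(\tau)$. An iterate
that reaches $\vx$ stays there, so \eqref{eq:rate} follows by induction.
\end{proof}

\section{Proof of Proposition \ref{prop:const}}
\label{app:const}

To match the constants of \cite{HD}, we follow that paper here in
measuring each term against the residual. The gain comes from the bound
on the gradient.

\begin{proof}
Let $\vz\in\mathcal E(\tau)\setminus\{\vx\}$. Take $\va,\vb$ as in
Appendix \ref{app:lemma}, and put $\vr=2\va+\vb$ and $c=1/(MK^2)$. By
\eqref{eq:young}, \eqref{eq:tau} and \eqref{eq:mu}, we have
$\|\vb\|_2<(2-1/\theta)\|\va\|_2$. Hence
$\|\vr\|_2\ge2\|\va\|_2-\|\vb\|_2>\|\va\|_2/\theta$, and so
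\begin{gather*}
\langle\nabla f(\vz),\vh\rangle=c\langle\vr,\vr-\va\rangle
>c(1-\theta)\|\vr\|_2^2,\\
\mu_\mE\|\vh\|_2^2\le\|\va\|_2^2\le\theta^2\|\vr\|_2^2 .
\end{gather*}
Each row and each column of $\mW=\sum_yr_y\mA_y$ lists every coordinate
of $\vr$ at most once, and its other entries are zero. The columns of
$\mW+\mW^T$ thus have norm at most $2\|\vr\|_2$. Since $\|\vz\|_1=N$,
\[
\|\nabla f(\vz)\|_2=c\,\|(\mW+\mW^T)\vz\|_2\le2cN\|\vr\|_2 .
\]
Under \eqref{eq:const}, these three estimates give \eqref{eq:rc} with
strict inequality. Step 2 of Appendix \ref{app:thm} then applies
unchanged.
\end{proof}

\end{document}
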